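# Deep Metric Learning for Nearest Neighbors: A K-Free Generalization Analysis and an Adaptive Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric produced by deep metric learning (DML) is typically deployed in a $K$-nearest neighbor (KNN) classifier whose reference set is the data on which the metric was trained. Existing generalization bounds for DML control a pairwise or triplet loss rather than the error of this classifier. The known distribution-free exponential bounds for validating KNN require a metric fixed in advance, and they deteriorate polynomially in $K$. In this paper, we remove both restrictions. For a fixed number of classes, we show that the error of KNN can be estimated from its own $n$ reference samples to accuracy $\tilde O(\sqrt{WL/n})$, simultaneously for all ReLU embeddings with a given architecture of $W$ parameters and $L$ layers, and for all $K\le n$. No assumption is made on the data distribution. Leave-one-out validation does not have this property, and we obtain it with a new estimator called matched cross-validation. Minimizing the estimate gives an adaptive algorithm that competes with the best metric and the best $K$ in hindsight. A lower bound shows that the rate is optimal up to logarithmic factors.

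## 1 Introduction

The quality of a nearest neighbor classifier depends on the distance it uses, and improving this classifier is a central purpose of metric learning [Weinberger *et al.*, 2006]. In deep metric learning (DML), the distance is computed between the outputs of a neural network. After training, a new sample is labeled by a vote among its $K$ nearest training samples. The training set is therefore used twice: it selects the metric, and it casts the votes.

Huai *et al.* [2019] asked how well a DML model performs on unseen data, and proposed to let a generalization bound guide its training. Their bound concerns the contrastive loss on a fresh pair of samples, whereas their algorithm is evaluated by its KNN accuracy. The latter is harder to analyze because the classifier contains the training set. For one metric fixed in advance, Bax *et al.* [2019] obtained exponential error bounds of width $O(\sqrt{(K+\log n)/n})$, and they left the selection of a metric from a parameterized family as an open direction. The dependence on $K$ is a serious obstacle, since the rate-optimal $K$ typically grows as a power of $n$ [Chaudhuri and Dasgupta, 2014]. For leave-one-out validation the obstacle is real. When $K$ is large, its error can stay bounded away from zero over a family with a single parameter (Section 5).

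In this paper, we prove that the sample complexity of learning a metric for KNN does not depend on $K$. We construct an estimate of the KNN error with sub-Gaussian deviations at the scale $\tilde O(n^{-1/2})$, for every $K$ and every dissimilarity. The estimate holds out some reference samples and recounts others, so that the votes received by a set of probe samples are approximately preserved. It yields a uniform generalization bound over learned metrics and an adaptive algorithm (**MatchDML**) that selects the metric and $K$ together. These results are statistical, and we do not claim that the algorithm is computationally efficient.

## 2 Preliminary

Let $\boldsymbol z=\{(x_i,y_i)\}_{i=1}^n$, $n\ge3$, be i.i.d. copies of $(X,Y)$, where $Y\in\{1,\dots,J\}$. A *dissimilarity* is any real function $D(x,x')$. In DML, $D(x,x')=\|\Phi(x)-\Phi(x')\|^2$ for an embedding network $\Phi$.

Given a query $x$, we order the training samples by $D(x,x_i)$. Each training sample carries an independent uniform key, and equal dissimilarities are ordered by increasing key. The classifier $h_{D,K}$ returns the most frequent label among the first $K$ samples, preferring the smallest label in a tie. Its risk is

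$$\mathcal R(D,K)=\Pr\big(h_{D,K}(X)\ne Y\mid \boldsymbol z,\text{ keys}\big).$$

This is the error of the deployed classifier, with all $n$ samples in its reference set.

For a family $\mathcal D$ of dissimilarities, let $\Pi(N)$ be the largest number of distinct arrays

$$\big(\mathbf 1[D(x_i,x_j)<D(x_i,x_k)]\big)_{i,j,k\le N},\qquad D\in\mathcal D,$$

over all choices of $N$ points. If triplet comparisons have VC dimension $V$, Sauer's lemma gives $\Pi(N)\le(N^3+1)^V$.

Throughout, $C$ is an absolute constant that may change between occurrences, and $\nu(F)=\int F\,d\nu$. We make the usual measurability assumptions on suprema.

## 3 Generalization Analysis for Learned Nearest Neighbor Classifiers

**Theorem 1. (K-Free Generalization Bound)** *There is a statistic $\hat{\mathcal R}(D,K)\in[0,1]$, computed from the labels, the keys, the comparisons made by $D$ among the training samples, and a random split of these samples, with the following property. For every distribution, every family $\mathcal D$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

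$$\sup_{D\in\mathcal D,\ 1\le K\le n}\big|\hat{\mathcal R}(D,K)-\mathcal R(D,K)\big|\le\varepsilon_n:=C\log^6 n\,\sqrt{\frac{J\big(\log\Pi(n^2)+\log(n/\delta)\big)}{n}}.\tag{1}$$

We deduce Theorem 1 from the following result, which is proved in Section 4. Its integrand has no stability: deleting one sample can change its sign everywhere.

**Theorem 2. (Validation of Products)** *Let $x_1,\dots,x_n$, $n\ge3$, be i.i.d. from an unknown law $\nu$ on a space $\mathcal X$. Let $a:\mathcal X^2\to\mathbb R$ and $F_0:\mathcal X\to\mathbb C$ be known, with $|F_0|\le1$, and put*

$$\theta=\int F_0(x)\prod_{j=1}^n e^{\mathrm i\,a(x,x_j)}\,d\nu(x).$$

*There is an estimator $\hat\theta$, computed from the values $a(x_i,x_j)$, the values $F_0(x_i)$ and a random split, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\hat\theta-\theta|\le C\log^5 n\,\sqrt{\log(n/\delta)/n}.$$

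*Proof of Theorem 1.* We first fix $D$ and $K$.

*Reduction to a threshold.* Write $\mathcal R(D,K)=\sum_yp_y\theta_y$, where $p_y=\Pr(Y=y)$ and $\theta_y$ is the error on class $y$. Fix $y$, and condition on all labels and on all samples of the other classes, including their keys. The $n_y$ samples of class $y$, with their keys, are then i.i.d.

For a query $x$, list the samples of the other classes in order as $o_1,\dots,o_{n-n_y}$. If $j$ of the $K$ neighbors have label $y$, the remaining ones are $o_1,\dots,o_{K-j}$. Whether $y$ wins is thus a nondecreasing function of $j\in[\max(0,K-n+n_y),K]$, and $y$ wins at $j=K$. Let $j^*(x)$ be the least winning value.

Let $A(x,u)$ indicate that a keyed point $u$ precedes $o_{K-j^*(x)+1}$, with $A(x,u)=1$ if that sample does not exist. Then

$$h_{D,K}(x)\ne y\iff N(x)<j^*(x),\qquad N(x):=\sum_{u\text{ of class }y}A(x,u).$$

The functions $A$ and $j^*$ are fixed by our conditioning.

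*Reduction to products.* Put $M=n_y+1$. The discrete Fourier expansion on $\{0,\dots,M-1\}$ gives

$$\mathbf 1[N(x)<j^*(x)]=\sum_{\omega=0}^{M-1}c_\omega(x)\,e^{2\pi\mathrm i\,\omega N(x)/M}.$$

Summing a geometric series shows that $|c_\omega|\le w_\omega$, where $w_0=1$ and $w_\omega=1/(2\min(\omega,M-\omega))$ for $\omega\ge1$. Hence $\sum_\omega w_\omega\le C\log n$.

Apply Theorem 2 to class $y$ with $F_0=c_\omega/w_\omega$ and $a=2\pi\omega A/M$, and call the result $\hat\theta_{y,\omega}$. One random split of the class is shared by all $D$, $K$ and $\omega$. Let $\hat\theta_y$ be $\operatorname{Re}\sum_\omega w_\omega\hat\theta_{y,\omega}$ clipped to $[0,1]$, or $0$ if $n_y<3$. Define

$$\hat{\mathcal R}(D,K)=\sum_y\frac{n_y}{n}\,\hat\theta_y.\tag{2}$$

At most $2n$ pairs $(y,\omega)$ occur. With probability at least $1-\delta/2$, every nonempty class therefore satisfies

$$|\hat\theta_y-\theta_y|\le C\log^6n\sqrt{\log(n/\delta)/n_y}.$$

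By the bounded differences inequality, with probability at least $1-\delta/2$,

$$\sum_y|n_y/n-p_y|\le\sqrt{J/n}+\sqrt{2\log(2/\delta)/n}.$$

Since $\sum_y\sqrt{n_y}\le\sqrt{Jn}$, we obtain, for every distribution and fixed $(D,K)$,

$$\Pr\Big(|\hat{\mathcal R}-\mathcal R|>C\log^6n\sqrt{J\log(n/\delta)/n}\Big)\le\delta.\tag{3}$$

*Uniformity.* Draw a pool of $n^2$ i.i.d. labeled points. Draw the training set from the pool with replacement, using fresh keys. Let $\mathcal R'$ denote the risk under the uniform law on the pool.

The chosen indices are distinct with probability at least $1/2$. In that case the training set has its original law, and the rest of the pool is independent of it. For any $(D,K)$ selected from the training set and its split, Chebyshev's inequality then gives $|\mathcal R'-\mathcal R|\le2/n$ with probability at least $3/4$. Consequently,

$$\Pr\big(\sup|\hat{\mathcal R}-\mathcal R|>\varepsilon+2/n\big)\le\tfrac83\Pr\big(\sup|\hat{\mathcal R}-\mathcal R'|>\varepsilon\big).$$

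Given the pool, both $\hat{\mathcal R}$ and $\mathcal R'$ depend on $D$ only through its comparisons on the pool. Apply (3) to the uniform law on the pool, and take a union bound over at most $n\Pi(n^2)$ cases. This proves (1). □

**Corollary 1. (Bound for Deep Embeddings)** *Let $\Phi$ range over a feedforward ReLU architecture with $W$ real parameters and $L$ layers. With probability at least $1-\delta$, the supremum in (1) is at most*

$$C\log^7 n\,\sqrt{J\big(WL+\log(1/\delta)\big)/n}.$$

*Proof.* We may assume $L\le W\le n$. Any $k$ polynomials of degree at most $d$ in $W$ variables have at most $(8edk)^W$ sign patterns [Goldberg and Jerrum, 1995]. Following Bartlett *et al.* [2019], fix $n^2$ inputs and partition the parameter space layer by layer. Once the earlier activation signs are fixed, the at most $n^2W$ preactivations of the next layer are polynomials of degree at most $L$. Once all signs are fixed, the $n^6$ distance comparisons are signs of polynomials of degree at most $2L$. Multiplying the counts gives $\log\Pi(n^2)\le CWL\log n$. □

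**Observations.**

- The bound does not involve $K$, weight norms or margins. The embedding dimension enters only through the parameter count.
- The bound holds however the network was trained. It covers the weight-scaled dropout networks of Huai *et al.* [2019] with learned retention rates, since these rates only rescale the weights.
- The proof also applies to Recall@$K$, the probability that some neighbor has the correct label. One only changes "$y$ wins" to "$j\ge1$".
- For a fixed metric and two classes, (3) improves on the width $\sqrt{(K+\log n)/n}$ of Bax *et al.* [2019] once $K$ exceeds a fixed power of $\log n$. For smaller $K$, their logarithmic factor is better.

## 4 Adaptive Metric Learning by Matched Cross-Validation

### 4.1 The Algorithm

We work in the setting of Theorem 2. Holding out samples changes the product that we want to integrate. We compensate by changing the multiplicities of other samples, favoring changes that preserve the product at a set of probes.

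**Step 1: Splitting.** Let $b=1+\lceil240\log n\rceil$ and $m=n/(2b)$. Assign each sample independently and uniformly to one of the lists $U_1,P_1,\dots,U_b,P_b$. The pair $(U_l,P_l)$ is a *block*, and the points of $P_l$ are its *probes*. Lists may contain repeated points. Put

$$f_l(x)=\prod_{u\in U_l\cup P_l}e^{\mathrm i\,a(x,u)},\qquad\text{so that}\qquad\theta=\nu\Big(F_0\prod_lf_l\Big).$$

**Step 2: Matching.** Let $\pi$ be the law on $\mathbb Z$ with $\pi(k)\propto4^{-k^2}$, and let $q=\pi(-1)$. Consider one block $(U,P)$ with product $f$. For $\tau\in\mathbb Z^U$, counting each $u\in U$ exactly $1+\tau_u$ times multiplies $f(x)$ by $e^{\mathrm i\varphi_x(\tau)}$, where $\varphi_x(\tau)=\sum_{u\in U}\tau_ua(x,u)$. For a matching strength $0<\kappa\le1/2$, define a law on $\mathbb Z^U$ by

$$g_\kappa(\tau)\propto\pi^U(\tau)\exp\Big(-\kappa\sum_{p\in P}\big(1-\cos\varphi_p(\tau)\big)\Big),$$

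where $\pi^U$ is the product law. Since $g_\kappa$ is symmetric, we may define

$$\gamma_\kappa(x)=g_\kappa(e^{\mathrm i\varphi_x})=g_\kappa(\cos\varphi_x),\qquad\eta_\kappa=f\,(1-\gamma_\kappa).$$

We call $\eta_\kappa$ the *residual* of the block.

**Step 3: Validation.** The function $x\mapsto f(x)e^{\mathrm i\varphi_x(\tau)}$ does not involve the points with $\tau_u=-1$. We use these points to estimate $G_\kappa(F)=\nu(Ff\gamma_\kappa)$ by

$$\hat G_\kappa(F)=\frac1{qm}\sum_\tau g_\kappa(\tau)\sum_{u:\,\tau_u=-1}F(u)f(u)e^{\mathrm i\varphi_u(\tau)}.$$

Let $T=\lceil\log_2n\rceil$ and $\kappa_s=2^{s-T-1}$ for $1\le s\le T$. The subscript $(l,s)$ refers to block $l$ at strength $\kappa_s$. Set $\eta_{l,0}=f_l$, $G_{l,0}=\hat G_{l,0}=0$, and

$$F_{l,s}=F_0\prod_{l'<l}\eta_{l',s}\prod_{l'>l}\eta_{l',s-1}.$$

Telescoping first over $l$ and then over $s$ gives

$$\theta=\sum_{s=1}^T\sum_{l=1}^b(G_{l,s}-G_{l,s-1})(F_{l,s})+\nu\Big(F_0\prod_l\eta_{l,T}\Big).\tag{4}$$

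Let $\tilde\theta$ be the double sum with $\hat G$ in place of $G$. The estimator $\hat\theta$ is its projection onto the unit disc.

**Step 4: Selection.** MatchDML forms $\hat{\mathcal R}$ by (2) and returns a minimizer $(\hat D,\hat K)$. A minimizer exists because $\hat{\mathcal R}$ takes finitely many values on a given sample. Theorem 1 immediately gives the following guarantee.

**Corollary 2. (Oracle Inequality)** *With probability at least $1-\delta$,*

$$\mathcal R(\hat D,\hat K)\le\inf_{D\in\mathcal D,\ 1\le K\le n}\mathcal R(D,K)+2\varepsilon_n.$$

*The same holds if both the algorithm and the infimum use one prescribed $K$.*

### 4.2 Analysis of the Estimator

At confidence level $1-e^{-t}$, the proof balances two effects. Matching at strength $\kappa$ uses about $r=\kappa m$ nats of information about a block, which suggests a validation error of $\sqrt{r/m}$. In (4), however, this error is multiplied by residuals of the other blocks. We show that their product cancels to order $\sqrt{t/r}$. The combined error is about $\sqrt{t/m}$ at every strength.

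Let $\mathbb P$ be the law under which the $2b$ lists are independent Poisson processes of intensity $m\nu$. Conditioning on a total of $n$ points recovers Step 1. For another law $Q$, write $\mathrm{KL}(Q)$ for its divergence from the corresponding marginal of $\mathbb P$. We use the Gibbs variational principle

$$\mathbb E_QX\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^X,\tag{5}$$

with equality when $dQ\propto e^XdQ_0$.

For a Poisson process of intensity $m\nu$ and a bounded real $\psi$, we have $\mathbb E\exp\sum\psi=\exp(m\nu(e^\psi-1))$, where the sum runs over its points. Each of the following variables $X$ therefore satisfies $\mathbb Ee^X\le1$:

$$\sum\psi-2m\nu(\psi)\quad\text{and}\quad\tfrac m2\nu(\psi)-\sum\psi\qquad(0\le\psi\le1),\tag{6}$$

$$\sum(\psi-\psi^2/2)-m\nu(\psi+\psi^2/2).\tag{7}$$

For (7), use $e^{y-y^2/2}\le1+y+y^2/2$, which holds for all real $y$. These facts also hold for a random $\psi$ independent of the process. In particular, each list has expected size at most $2m+\mathrm{KL}(Q)$ under $Q$.

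Call a function on $\mathbb Z^U$ a *cosine mixture* if it equals $\int\cos\langle v,\tau\rangle\,d\mu(v)$ for a finite positive measure $\mu$. Products and exponentials of cosine mixtures are cosine mixtures. Part (ii) below is due to Regev and Stephens-Davidowitz [2017]. We include a short proof by the duplication method of Ginibre [1970].

**Lemma 1. (Positivity)** *(i) For real $v$, $\sum_k\pi(k)\cos(kv)\ge\cos^2(v/2)$. (ii) Any two cosine mixtures have nonnegative covariance under $\pi^U$. (iii) We have $0\le\gamma_\kappa\le1$, and hence $|\eta_\kappa|\le1$.*

*Proof.* Part (i) follows from $1-\cos(kv)\le k^2(1-\cos v)$ and $\sum_kk^2\pi(k)<1/2$.

For (ii), it suffices to consider $\cos\langle v,\tau\rangle$ and $\cos\langle v',\tau\rangle$. Let $\tau,\tau'$ be independent with law $\pi^U$. Put $\tau^\pm=(\tau\pm\tau')/2$ and $\chi(w)=\sin\langle v,w\rangle\sin\langle v',w\rangle$. The covariance equals $2\mathbb E[\chi(\tau^+)\chi(\tau^-)]$. The pair $(\tau^+,\tau^-)$ ranges over all pairs in a common coset of $\mathbb Z^U$ in $\frac12\mathbb Z^U$, with weight proportional to $16^{-\|\tau^+\|^2}16^{-\|\tau^-\|^2}$. Each coset therefore contributes a square.

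The exponential factor in $g_\kappa$ is a cosine mixture. Thus (ii) and (i) give $\gamma_\kappa(x)\ge\pi^U(\cos\varphi_x)\ge0$, which proves (iii). □

The next lemma is the key step. If a small amount of information makes the product of a block predictable on a set, then matching succeeds on that set.

**Lemma 2. (One Residual)** *Let $r=\kappa m$, and let $I\subseteq\mathcal X$ be a fixed set with $\alpha=\nu(I)>0$. If a law $Q$ of one block has $h:=\mathrm{KL}(Q)\le\alpha r/16$, then*

$$\frac1\alpha\int_I|\mathbb E_Q\eta_\kappa|\,d\nu\le\frac{39}{40}.$$

*Proof.* Define

$$\xi=\frac1\alpha\int_I\big(1-|\mathbb E_Qf|^2\big)d\nu,\qquad\mathcal E(\tau)=\int_I\big(1-\cos\varphi_x(\tau)\big)d\nu(x),\qquad Z=\pi^U(e^{-2r\mathcal E}).$$

We first show that

$$-\mathbb E_Q\log Z\le2r\alpha\xi+2h.\tag{8}$$

Under $\mathbb P$, generate $U$ from a Poisson list $U^+$ of intensity $2m\nu$ by keeping the points selected by a uniform $\sigma\in\{0,1\}^{U^+}$. Extend $Q$ to this space with the same density. Given $(U^+,P)$, draw $\sigma$ and $\sigma'$ independently from the conditional law of $\sigma$ under $Q$. By the chain rule, the expected divergence of this pair from the uniform law is at most $2h$.

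Extend $\varphi_x$ and $\mathcal E$ to $\mathbb Z^{U^+}$ by the same formulas. The factor of $f$ contributed by $P$ has modulus one, so

$$\mathbb E\cos\varphi_x(\sigma-\sigma')=\mathbb E_Q\big|\mathbb E_Q[f(x)\mid U^+,P]\big|^2\ge|\mathbb E_Qf(x)|^2.$$

Let $Z^+$ be the mean of $e^{-2r\mathcal E(\sigma-\sigma')}$ for independent uniform $\sigma,\sigma'$. Applying (5) conditionally gives $-\mathbb E_Q\log Z^+\le2r\alpha\xi+2h$.

Now write $e^{-2r\mathcal E}$ as a cosine mixture on $\mathbb Z^{U^+}$, with measure $\mu$. By Lemma 1(i),

$$Z^+=\int\prod_{u\in U^+}\cos^2(v_u/2)\,d\mu(v)\le\int\prod_{u\in U}\sum_k\pi(k)\cos(kv_u)\,d\mu(v)=Z.$$

This proves (8).

Next, let $g^0$ be defined like $g=g_\kappa$, but using only the probes outside $I$. Put

$$\hat{\mathcal E}=\sum_{p\in P\cap I}(1-\cos\varphi_p),\qquad g^*\propto g^0e^{-2r\mathcal E}.$$

Then $g\propto g^0e^{-\kappa\hat{\mathcal E}}$. Neither $g^0$ nor $g^*$ depends on $P\cap I$, so (6) applies to that process with $\psi(x)=\kappa(1-\cos\varphi_x(\tau))\mathbf 1_I(x)$, whenever $\tau$ is drawn from either law. We obtain

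$$
\begin{aligned}
\tfrac r2\,\mathbb E_Q\,g(\mathcal E)
&\le h+\mathbb E_Q\big[\kappa g(\hat{\mathcal E})+\mathrm{KL}(g\|g^0)\big]\\
&\le h+\mathbb E_Q\big[\kappa g^*(\hat{\mathcal E})+\mathrm{KL}(g^*\|g^0)\big]\\
&\le2h+\mathbb E_Q\big[2rg^*(\mathcal E)+\mathrm{KL}(g^*\|g^0)\big]\\
&=2h-\mathbb E_Q\log g^0(e^{-2r\mathcal E})\\
&\le2h-\mathbb E_Q\log Z.
\end{aligned}
$$

The first line uses (5) and (6) with reference law $\mathbb P\otimes g^0$. The second holds because $g$ minimizes the bracket. The third uses (5) and (6) with reference law $\mathbb P\otimes g^*$. The last line is Lemma 1(ii).

Put $\bar\gamma=\alpha^{-1}\int_I\mathbb E_Q\gamma_\kappa\,d\nu$. Since $\mathbb E_Qg(\mathcal E)=\alpha(1-\bar\gamma)$, inequality (8) yields

$$1-\bar\gamma\le4\xi+\frac{8h}{\alpha r}\le4\xi+\frac12.$$

The quantity in the lemma is at most $1-\bar\gamma$, which suffices if $\bar\gamma\ge1/40$. It is also at most

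$$\sqrt{1-\xi}+\bar\gamma\le1-\frac\xi2+\bar\gamma\le\frac{15}{16}+\frac98\bar\gamma,$$

which suffices if $\bar\gamma<1/40$. □

We now turn this constant gain into square-root cancellation. The conclusion is an analogue of the large-spectrum lemma of Chang [2002], with residuals in place of characters.

**Lemma 3. (Products of Residuals)** *Let $H=\prod_l\eta_l$ be a product of residuals of at least $b-1$ distinct blocks, each at a fixed strength in $[\kappa,1/2]$. Put $r=\kappa m$. For every law $Q$ of these blocks,*

$$\nu\big(|\mathbb E_QH|^2\big)\le C\,\frac{(\mathrm{KL}(Q)+\log n)\log^4n}{r}.$$

*Proof.* Put $t=\mathrm{KL}(Q)+\log n$, which we may assume is finite. A *$k$-summary* is a tuple $\Psi=(\Psi_l)$ in which $\Psi_l$ is a function of block $l$ with at most $n^{8k}$ values. By independence,

$$H_\Psi:=\mathbb E_{\mathbb P}[H\mid\Psi]=\prod_l\mathbb E_{\mathbb P}[\eta_l\mid\Psi_l].$$

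*Short summaries reveal little.* We claim that

$$\mathbb E_Q\,\nu(|H_\Psi|)\le C(k\log n+t)/r.\tag{9}$$

Fix a value $(\psi_l)$ of $\Psi$ of positive probability. Let $h_l=-\log\mathbb P(\Psi_l=\psi_l)$, let $\bar h$ be their average, and let $B=\{x:|H_\Psi(x)|>n^{-3}\}$.

Suppose that $\nu(B)>32\bar h/r$. At least half of the blocks then have $h_l\le\nu(B)r/16$, and Lemma 2 applies to their conditional laws. At some $x\in B$, the average over these blocks of $|\mathbb E_{\mathbb P}[\eta_l(x)\mid\psi_l]|$ is therefore at most $39/40$. The AM–GM inequality gives $|H_\Psi(x)|\le(39/40)^{120\log n}\le n^{-3}$, a contradiction.

Hence $\nu(|H_\Psi|)\le32\bar h/r+n^{-3}$. Also, $\mathbb E_Qh_l$ is the entropy of $\Psi_l$ under $Q$ plus its divergence from its law under $\mathbb P$. It is thus at most $8k\log n+t$, and (9) follows.

*Shortening a summary.* Fix $\beta\in[1/n,1]$. Let $I=\{|\mathbb E_QH|>\beta\}$ and $\alpha=\nu(I)$. We will prove

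$$\alpha\le\frac{Ct\log^3n}{r\beta^2}.\tag{10}$$

We may assume $\alpha r\ge t$. Choose a function $\zeta$ of modulus one with $\zeta\,\mathbb E_QH=|\mathbb E_QH|$. For a random function $F$, set

$$\Gamma(F)=\frac1\alpha\int_I\operatorname{Re}(\zeta\,\mathbb E_QF)\,d\nu,\qquad v(F)=\frac1\alpha\int_I\mathbb E_Q|F|^2d\nu.$$

Then $\Gamma(H)\ge\beta$. If $F=H$ or $F=H_\Psi$, we claim that for every integer $k\ge1$ there is a $k$-summary $\Psi'$ with

$$\Gamma(F)\le\Gamma(H_{\Psi'})+C\Big(\sqrt{t\,v(F)/k}+t/k+n^{-2}\Big).\tag{11}$$

Write $F=\prod_lF_l$, with one factor per block. Round the real and imaginary parts of $F_l$ toward zero to multiples of $n^{-3}$, obtaining $\tilde F_l$. There are at most $n^8$ rounded values. The product $\tilde F=\prod_l\tilde F_l$ satisfies $|\tilde F|\le|F|$ and $|\tilde F-F|\le Cn^{-2}$.

For fixed points $x'_1,\dots,x'_k$, let

$$\Psi^j_l=\big(\tilde F_l(x'_1),\dots,\tilde F_l(x'_j)\big),\qquad Y_j=\operatorname{Re}\big(\zeta(x'_j)\tilde F(x'_j)\big).$$

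Each $\Psi^j$ is a $k$-summary, and the tower property gives $\mathbb E_{\mathbb P}[F\mid\Psi^j]=H_{\Psi^j}$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, successive conditioning shows that, for $0<\lambda\le1/2$,

$$\mathbb E_{\mathbb P}\exp\sum_{j=1}^k\Big(\lambda Y_j-\lambda^2Y_j^2-\lambda\,\mathbb E_{\mathbb P}[Y_j\mid\Psi^{j-1}]\Big)\le1.$$

Apply (5), and then average over independent $x'_j\sim\nu(\cdot\mid I)$. The summary $\Psi^{j-1}$ does not involve $x'_j$, so

$$\Gamma(F)\le\frac1k\sum_{j=1}^k\mathbb E_{x'}\Gamma(H_{\Psi^{j-1}})+\lambda v(F)+\frac t{\lambda k}+Cn^{-2}.$$

Optimize $\lambda$, and choose a summary whose value is at least the average. This proves (11).

*Iteration.* Let $k_*=\lceil\sqrt{t\alpha r}\rceil\ge t$. Starting from $H$, apply (11) successively with $k=2^Tk_*,2^{T-1}k_*,\dots,k_*$. At every step,

$$t/k\le\sqrt{t/(\alpha r)}\qquad\text{and}\qquad v(F)/k\le C\log n/(\alpha r).$$

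At the first step, the second inequality follows from $v(H)\le1$ and $k\ge n\ge\alpha r$. At later steps, it follows from (9) for a $2k$-summary and $|F|\le1$.

By (9), the final summary has $\Gamma(H_\Psi)\le C\log n\sqrt{t/(\alpha r)}$. Summing over the steps gives $\beta\le C\log^{3/2}n\sqrt{t/(\alpha r)}$, which is (10). Multiply (10) by $2\beta$ and integrate over $[1/n,1]$. Smaller values of $\beta$ contribute at most $n^{-2}$. □

**Lemma 4. (Validation Error)** *Let $Q$ be a law of all blocks, and suppose $\max(\mathrm{KL}(Q),\log n)\le t\le m$. For every $l$, every $1\le s\le T$ and $s'\in\{s-1,s\}$,*

$$\big|\mathbb E_Q(\hat G_{l,s'}-G_{l,s'})(F_{l,s})\big|\le C\log^2n\,\sqrt{t/m}.$$

*Proof.* We may assume $s'\ge1$. Multiplying $F_0$ by a unit scalar, it suffices to bound the real part. Write $B=(U,P)$ for block $l$, $O$ for the other blocks, and $F=F_{l,s}$. Note that $F$ depends only on $O$. Put

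$$\varrho=\max(\kappa_sm,t)\le m,\qquad F^*=\mathbb E_Q[F\mid B].$$

We have

$$\mathbb E_Q\,\nu(|F^*|^2)\le Ct\log^4n/\varrho.\tag{12}$$

This is trivial if $\kappa_sm\le t$, which includes $s=1$. Otherwise, apply Lemma 3 to $Q(\cdot\mid B)$ and average using the chain rule.

For an integer $M$, draw $B$ from $Q$, and then draw $M$ independent copies of $O$ from $Q(\cdot\mid B)$. Their joint law has divergence at most $Mt$ from the law of independent Poisson blocks. Let $F^{(M)}$ be the average of the resulting $M$ copies of $F$. Expectations below refer to this extension of $Q$.

*The norm of $F^*$ on the sample.* Fix $\beta\in[1/n,1]$ and take $M=\lceil C\beta^{-2}\log n\rceil$. Given $B$, Hoeffding's inequality shows that each $x$ satisfies $|F^{(M)}(x)-F^*(x)|\le\beta/4$ with probability at least $1-n^{-2}$.

The set $I=\{|F^{(M)}|>\beta/2\}$ is a function of the copies of $O$. Hence (5) and (6) give $\mathbb E|U\cap I|\le2m\,\mathbb E\nu(I)+Mt$. It follows that

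$$\mathbb E\,\#\{u\in U:|F^*(u)|>\beta\}\le4m\,\mathbb E\,\nu\{|F^*|>\beta/4\}+Ct\beta^{-2}\log n.$$

Integrate against $2\beta\,d\beta$. Using $\mathbb E|U|\le3m$, (12) and $\varrho\le m$, we obtain

$$\mathbb E\sum_{u\in U}|F^*(u)|^2\le Cm\,\mathbb E\,\nu(|F^*|^2)+Ct\log^2n\le Cmt\log^4n/\varrho.\tag{13}$$

*The validation error.* Now take $M=\lceil\varrho/t\rceil$. Since $\mathbb E[|F^{(M)}(x)|^2\mid B]\le|F^*(x)|^2+1/M$, inequalities (12) and (13) imply

$$\Sigma:=\mathbb E\Big[\sum_{u\in U}|F^{(M)}(u)|^2+m\,\nu(|F^{(M)}|^2)\Big]\le Cmt\log^4n/\varrho.$$

Given $B$, also draw $\tau\sim g_{\kappa_{s'}}$, independently of the copies. Its conditional divergence from $\pi^U$ is at most $2\kappa_{s'}|P|$. Take as the reference law independent Poisson blocks with independent marks $\tau_u\sim\pi$. The total divergence from this law is at most

$$Mt+2\kappa_s(2m+t)\le7\varrho.$$

Let $\psi(x)=\operatorname{Re}\big(F^{(M)}(x)f_l(x)e^{\mathrm i\varphi_x(\tau)}\big)$. Under the reference law, the points marked $-1$ form a Poisson process of intensity $qm\nu$. This process is independent of $\psi$, because those points cancel from $f_le^{\mathrm i\varphi}$. Apply (7) to $\lambda\psi$, and then apply (5). For every $\lambda>0$,

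$$\mathbb E\Big[\sum_{u:\,\tau_u=-1}\psi(u)-qm\,\nu(\psi)\Big]\le\frac{7\varrho}{\lambda}+\frac{\lambda\Sigma}{2}.$$

By linearity, the left side equals $qm\operatorname{Re}\mathbb E_Q(\hat G_{l,s'}-G_{l,s'})(F)$. Optimizing $\lambda$ bounds it by $C\log^2n\sqrt{mt}$. □

*Proof of Theorem 2.* Put $t=\log(4en/\delta)$. If $t>m$, the claim follows from $|\hat\theta-\theta|\le2$.

Otherwise, apply Lemma 4 to the terms of the double sum in (4). Apply Lemma 3, with $r=m/2$, and the Cauchy–Schwarz inequality to the remainder. Every $Q$ with $\mathrm{KL}(Q)\le t$ then satisfies

$$|\mathbb E_Q(\tilde\theta-\theta)|\le C(2bT+1)\log^2n\sqrt{t/m}\le\varepsilon:=C\log^5n\sqrt{t/n}.$$

For $\zeta\in\{\pm1,\pm\mathrm i\}$, the event $\operatorname{Re}\zeta(\tilde\theta-\theta)>\varepsilon$ has $\mathbb P$-probability less than $e^{-t}$. Otherwise, conditioning on it would give a law $Q$ that violates the last display.

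The total number of points equals $n$ with probability at least $1/(e\sqrt n)$. Given this event, $|\tilde\theta-\theta|>\sqrt2\,\varepsilon$ has probability at most $4e\sqrt n\,e^{-t}\le\delta$. Projection onto the unit disc cannot increase the error. □

## 5 Lower Bounds

In this section there are two labels, written $\pm1$.

### 5.1 Optimality of MatchDML

Say that a family of embeddings *sorts $V$ points* if there are inputs $u_{+},u_{-},u_1,\dots,u_V$ with the following property. For every $\sigma\in\{+,-\}^V$, some embedding satisfies $\Phi(u_+)\ne\Phi(u_-)$ and $\Phi(u_j)=\Phi(u_{\sigma_j})$ for all $j$.

**Theorem 3. (Minimax Lower Bound)** *Suppose that $\mathcal D$ comes from a family that sorts $V$ points, and let $n\ge\max(V,4K,100)$. For every learning algorithm, there is a distribution under which, with probability at least $1/5$, its output has error at least*

$$\inf_{D\in\mathcal D}\mathcal R(D,K)+10^{-3}\sqrt{V/n}.$$

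*Proof.* We use Assouad's method [Tsybakov, 2009]. Draw $\sigma$ uniformly. Give each of $u_\pm$ mass $0.495$ and the deterministic label $\pm1$. Give $u_j$ mass $1/(100V)$, and let its label have sign $\sigma_j$ with probability $(1+\epsilon)/2$, where $\epsilon=\frac12\sqrt{V/n}$.

Changing one $\sigma_j$ changes the law of the sample by divergence at most $4n\epsilon^2/(100V)=0.01$. By Pinsker's inequality, the output disagrees with $\sigma_j$ at $u_j$ with probability at least $0.46$. With probability at least $0.32$, it therefore disagrees on at least a fifth of these points. Its error then exceeds the Bayes error by at least $\epsilon/500=10^{-3}\sqrt{V/n}$.

Now consider the embedding associated with $\sigma$. By Hoeffding's inequality, each of its two locations receives at least $K$ samples, except with probability $e^{-12}$. Given the counts, the $K$ samples with the smallest keys at a location are i.i.d. Each has a label different from that of the corresponding $u_\pm$ with probability less than $0.021$. By Markov's inequality, at least half of them do so with probability less than $0.042$.

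KNN with this embedding therefore equals the Bayes classifier with probability at least $0.9$. Both events occur with probability at least $0.22$, and some fixed $\sigma$ attains this probability. □

For an absolute constant $C$ and all $W>CL>C^2$, there is a ReLU architecture with at most $W$ parameters, at most $L$ layers, and VC dimension at least $WL\log(W/L)/C$ [Bartlett *et al.*, 2019]. Compose its output $o$ with $(\lambda o)_+-(\lambda o-1)_+$, where $\lambda$ is large. The resulting family sorts all but two points of a shattered set. Thus, for $n\ge WL$ and every $K\le n/4$, the worst-case minimax excess risk over architectures of this size is $\sqrt{WL/n}$ up to logarithmic factors.

### 5.2 Failure of Leave-One-Out Validation

**Proposition 1.** *Let $n=8k$ and $K=2k-1$. Let $X$ be uniform on $[0,1)$, with an independent uniform label. Consider $\Phi_c(x)=\mathbf 1[c\le x<c+1/2]$ for $0\le c\le1/2$. Then $\Pi(N)\le N+1$, and every KNN classifier has risk $1/2$. Nevertheless, as $k\to\infty$, some $c$ has leave-one-out error at least $5/8-o(1)$ with probability at least $1/2-o(1)$.*

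*Proof.* Each $c$ splits the sample into two cells. As $c$ increases, each point changes cells once, which gives the bound on $\Pi$. The risk is $1/2$ because labels are independent of inputs. With probability $1-o(1)$, simultaneously for all $c$, both cells contain more than $2k$ points and have label sum $o(n)$.

Call the $2k$ points with the smallest keys in a cell its *head*. If the labels in the head are unbalanced, all points of the cell receive the same leave-one-out prediction. Half of them are then misclassified, up to $o(n)$. If the head is balanced, all its points are misclassified and the other points receive a common prediction. This adds $k$ errors.

Almost surely, the number of positive labels in the head of $\{\Phi_c=1\}$ changes by at most one at a time. Given the inputs and keys, its values at $c=0$ and $c=1/2$ are independent $\mathrm{Bin}(2k,1/2)$ variables. With probability at least $1/2$, it therefore takes the value $k$ for some $c$. □

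## 6 Related Work

Earlier results fall into three groups.

(1) **Generalization bounds for metric learning** treat Mahalanobis metrics [Cao *et al.*, 2016], Siamese networks with dropout [Huai *et al.*, 2019], structured ReLU networks [Zhou *et al.*, 2024], and triplet prediction [Alon *et al.*, 2024; Arvanitakis *et al.*, 2026]. They concern losses on fresh pairs or triplets. Touza [2026] gives a uniform bound for a stochastic neighbor rule, evaluated on a sample independent of its reference set.

(2) **Distribution-free validation of KNN** goes back to Rogers and Wagner [1978] and Devroye and Wagner [1979]. For a fixed metric and two classes, the leave-one-out estimate has mean squared error $O(\sqrt K/n)$ [Devroye *et al.*, 1996, Chapter 24]. The exponential inequalities in that chapter and in Celisse and Mary-Huard [2018] depend on both $K$ and the dimension. Azadkia [2019] analyzes the leave-one-out choice of $K$ in regression with a fixed metric.

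(3) **Corrected hold-out estimates** are the closest to our work. Bax *et al.* [2019] combine several withheld blocks by inclusion–exclusion, and their bound is already dimension-free. Our identity (4) follows the same principle of successive corrections. Their blocks must be small enough to rarely affect a neighborhood, which causes the dependence on $K$. Matching allows us to use blocks of size $n/\log n$ for every $K$.

Our analysis also uses ideas from other areas. The changes of measure are those of PAC-Bayesian analysis [Catoni, 2007]. Lemma 1 comes from the theory of correlation inequalities, and the statement of Lemma 3 is modeled on Chang's lemma. Conditioning on a few random coordinates, as in the proof of Lemma 3, is familiar from correlation rounding [Raghavendra and Tan, 2012]. To our knowledge, the matched estimator and Theorems 1 and 2 are new.

## 7 Conclusions

We have shown that one sample can be used to learn a metric, to choose $K$, to serve as the reference set, and to certify the error of the resulting classifier. For a fixed number of classes, the statistical cost is that of ordinary classification with the same network, up to logarithmic factors, whatever the value of $K$. Leave-one-out validation does not give this guarantee, but matched cross-validation does. It remains open whether such an estimate can be computed in polynomial time, and whether the dependence on the number of classes can be removed.

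## References

[Alon *et al.*, 2024] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. In *Proceedings of ICLR*, 2024.

[Arvanitakis *et al.*, 2026] D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev. Optimal VC dimension of contrastive learning with margin. *arXiv:2609.38834*, 2026.

[Azadkia, 2019] M. Azadkia. Optimal choice of $k$ for $k$-nearest neighbor regression. *arXiv:1909.05495*, 2019.

[Bartlett *et al.*, 2019] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019.

[Bax *et al.*, 2019] E. Bax, L. Weng, and X. Tian. Speculate-correct error bounds for $k$-nearest neighbor classifiers. *Machine Learning*, 108, 2019.

[Cao *et al.*, 2016] Q. Cao, Z.-C. Guo, and Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning*, 102, 2016.

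[Catoni, 2007] O. Catoni. *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics, 2007.

[Celisse and Mary-Huard, 2018] A. Celisse and T. Mary-Huard. Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. *Journal of Machine Learning Research*, 19, 2018.

[Chang, 2002] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113, 2002.

[Chaudhuri and Dasgupta, 2014] K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. In *Proceedings of NeurIPS*, 2014.

[Devroye and Wagner, 1979] L. Devroye and T. J. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 25, 1979.

[Devroye *et al.*, 1996] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

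[Ginibre, 1970] J. Ginibre. General formulation of Griffiths' inequalities. *Communications in Mathematical Physics*, 16, 1970.

[Goldberg and Jerrum, 1995] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[Huai *et al.*, 2019] M. Huai, H. Xue, C. Miao, L. Yao, L. Su, C. Chen, and A. Zhang. Deep metric learning: The generalization analysis and an adaptive algorithm. In *Proceedings of IJCAI*, 2019.

[Raghavendra and Tan, 2012] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, 2012.

[Regev and Stephens-Davidowitz, 2017] O. Regev and N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM Journal on Discrete Mathematics*, 31, 2017.

[Rogers and Wagner, 1978] W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 6, 1978.

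[Touza, 2026] I. Touza. Evolutionary adaptive metric learning: A multi-objective framework for learning local distance functions in nearest neighbor classification. *arXiv:2611.08549*, 2026.

[Tsybakov, 2009] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Weinberger *et al.*, 2006] K. Q. Weinberger, J. Blitzer, and L. K. Saul. Distance metric learning for large margin nearest neighbor classification. In *Proceedings of NeurIPS*, 2006.

[Zhou *et al.*, 2024] J. Zhou, P. Wang, and D.-X. Zhou. Generalization analysis with deep ReLU networks for metric and similarity learning. *arXiv:2405.06415*, 2024.
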